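# Convergence and Collapse of the Optimal Density in Moment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ minimize $\int(u^{(m)})^2$ among the densities on $[0,1]$ having the same first $n$ moments as a density $f$, and let $V_n$ be the minimum. If $f$ is locally in $W_2^m$ off a closed null set, we prove that $f_n\to f$ in $L_1$ if and only if $V_n-V_{n-1}=o(n^{2m})$. For arbitrary $f$, this condition is necessary for $L_1$ convergence on even one interval of positive probability. For a beta-type density on an interior subinterval, convergence holds exactly when both edge exponents exceed $(2m-3)/4$. If one exponent is below this value, then $f_n\to0$ in measure. When a deterministic number $n<N$ of moments is taken from a sample of size $N$, the method is $L_1$ consistent for all $C^\infty$ densities if and only if $n\to\infty$ and $n=o(\log N)$.

## 1. Introduction

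Finitely many moments do not determine a density, and it is customary to select one by optimizing a convex criterion (cf. Talenti (1987) and Borwein and Lewis (1991)). Let $f$ be a density on $[0,1]$ with moments $c_j$, fix $m\ge1$, and put $J(u)=\int_0^1(u^{(m)})^2dt$. Hong (1992, 1994) studied the following problem.

$$\begin{aligned}&\text{Minimize}\quad J(u)\quad\text{on}\quad W_2^m\\&\text{subject to:}\quad \int_0^1t^ju(t)\,dt=c_j,\ \ j=0,\dots,n,\qquad\text{and }u\ge0 .\end{aligned}$$

For $n\ge m$ it has a unique solution $f_n$. Hong (1992) characterized this solution, and Hong (1994) gave a discrete method for computing it when $n$ is fixed. One computes $f_n$ in order to learn $f$, so the basic remaining question is whether $f_n$ approaches $f$ as $n\to\infty$.

The $f_n$ always converge weakly to $f$ as measures. Theorems on norm convergence for estimates of this kind, such as those of Borwein and Lewis (1991) and Henrion et al. (2014), assume that the criterion is finite at the true density. Here this means $f\in W_2^m$. In that case $J(f_n)\le J(f)$, and weak compactness gives $f_n\to f$ in $W_2^m$. But the assumption cannot be checked from finitely many moments, and it excludes every density with a jump.

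For linear problems in Hilbert scales, Natterer (1984) showed that a penalty of too high an order is harmless. Hofmann and Mathé (2018) extended this to certain nonlinear problems whose solution is interior to the domain, which rules out a nonnegativity constraint in $L_2$. The closest result to ours that we know concerns the circle. Khrushchev (2001) proved that the Schur approximants of a measure which is not singular converge in measure if and only if its Schur parameters tend to zero. Those approximants come from an explicit recursion, and none is available for $f_n$.

We answer the question in terms of the computable numbers

$$V_n=J(f_n),\qquad r_n=n^{-m}(V_n-V_{n-1})^{1/2}.$$

If $f$ is locally in $W_2^m$ off a closed null set, whatever its singularities are, then $f_n\to f$ in $L_1$ if and only if $r_n\to0$. When $r_n\not\to0$, convergence fails on every interval of positive probability (Theorem 2.1).

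The condition fails for very simple densities. For beta-type densities on an interior subinterval there is a sharp transition at the edge exponent $(2m-3)/4$ (Theorem 2.2). In particular, if $m\ge2$ and $f$ is uniform on $[1/4,3/4]$, then $\|f_n-f\|_1$ tends to 2, the largest possible value. Without the constraint $u\ge0$ the same method converges for this density. Finally, no Sobolev smoothness of order less than $m$ guarantees convergence (Theorem 2.3), and consistency for all smooth densities allows only $o(\log N)$ sample moments to be matched (Theorem 2.4).

## 2. Convergence and collapse

Let $\Pi_n$ be the polynomials of degree at most $n$, and let $B(u,v)=\int u^{(m)}v^{(m)}$. Positive constants $c,C$ may depend on $m$, $f$ and fixed auxiliary functions, but not on $n$.

The problem makes sense for the moments of any probability measure with more than $n$ support points. Indeed, such a moment vector is interior to the moment cone. The moment vectors of nonnegative functions in $W_2^m$ form a dense convex subcone, which therefore contains the interior. The minimum of $J/2$ is a finite convex function there, so it has a subgradient. This gives $P_n\in\Pi_n$ such that $f_n$ minimizes $\frac12J(u)-\int P_nu$ over all nonnegative $u\in W_2^m$. Hence there is a finite measure $\nu_n\ge0$ with

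$$B(f_n,v)=\int P_nv\,dt+\int v\,d\nu_n\quad(v\in W_2^m),\qquad\int f_n\,d\nu_n=0.\tag{2.1}$$

Taking $v=f_k-f_n$ gives

$$V_k-V_n=J(f_k-f_n)+2\int f_k\,d\nu_n\qquad(k\ge n).\tag{2.2}$$

For integers $j<m$ we set $f_j,P_j,\nu_j,V_j$ equal to zero. Then (2.1) and (2.2) remain true.

Two standard inequalities will be used. Let $I$ be an interval of length $h$, and let $I'\subset I$ be an interval of length at least $h/3$. Subtracting a Taylor polynomial shows that, for $j<m$,

$$\|u^{(j)}\|_{L_2(I)}\le C\big(h^{m-j}\|u^{(m)}\|_{L_2(I)}+h^{-j-1/2}\|u\|_{L_1(I')}\big).\tag{2.3}$$

Jackson's theorem says that the $L_2$ distance from $u$ to $\Pi_{n-1}$ is at most $Cn^{-m}J(u)^{1/2}$ for $n\ge m$. Together with (2.3) on intervals of length $1/n$, it gives

$$\|u^{(j)}\|_2\le Cn^{j-m}J(u)^{1/2}\qquad(0\le j\le m,\ \ u\perp\Pi_{n-1}).\tag{2.4}$$

The constants in (2.3) and (2.4) depend only on $m$.

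### 2.1 A convergence criterion

Let $\Omega$ be the union of the relatively open subintervals of $[0,1]$ on which $f$ belongs to $W_2^m$.

**Theorem 2.1** Let $f$ be any density on $[0,1]$.

(i) If $f_n\to f$ in $L_1(I)$ for some interval $I$ with $\int_If>0$, then $r_n\to0$.

(ii) If $r_n\to0$, then $f_n\to f$ in $L_2(K)$ for every compact $K\subset\Omega$.

(iii) If $\int_\Omega f=1$, then $\|f_n-f\|_1\to0$ if and only if $r_n\to0$.

(iv) Let $0<\gamma\le m$, and let $I\subset\Omega$ be a compact interval with $\int_If>0$. Then $\|f_n-f\|_{L_1(I)}=O(n^{-\gamma})$ if and only if $r_n=O(n^{-\gamma})$.

Parts (i) and (ii) are nonlinear analogues of the Cantor–Lebesgue theorem and of Riemann's localization principle for trigonometric series. The two lemmas below borrow, respectively, the idea of Kolmogorov's weak-type inequality and that of multiplying a series by a smooth function (cf. Zygmund (1959)).

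**Lemma 2.1** For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $n$, the inequality $|P_n-P_{n-1}|\ge c_\varepsilon n^{2m}r_n$ holds on $[0,1]$ outside a set of measure at most $\varepsilon$.

**Proof** Assume $r_n>0$ and $\varepsilon<1$. It is enough to obtain an exceptional set of measure $C\varepsilon$. Put $u=f_n-f_{n-1}$, $R=P_n-P_{n-1}$ and

$$d\sigma=(u^{(m)})^2dt+f_{n-1}\,d\nu_n+f_n\,d\nu_{n-1}.$$

The total mass $s$ of $\sigma$ satisfies $s\ge J(u)$ and, by (2.2), $2s\ge n^{2m}r_n^2$.

For nonreal $z$, apply (2.1) with indices $n$ and $n-1$ to $v=u(t)/(t-z)$, and subtract. The polynomial $(R(t)-R(z))/(t-z)$ is orthogonal to $u$, so the result is

$$R(z)F(z)=H(z)+E(z),\tag{2.5}$$

where

$$F(z)=\int\frac{u(t)\,dt}{t-z},\qquad H(z)=\int\frac{d\sigma(t)}{t-z},\qquad E(z)=\sum_{j<m}\binom mj\int u^{(m)}u^{(j)}\,\partial_t^{m-j}\frac1{t-z}\,dt.$$

Take $z=x+iy$ with $y=\varepsilon^{-2}/n\le1$. By Plancherel's theorem and (2.4),

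$$\int_{\mathbb R}|F|^2dx\le C\|u\|_2^2\le Cn^{-2m}s,\qquad\int_{\mathbb R}|E|\,dx\le C\sum_{j<m}(ny)^{j-m}J(u)\le C\varepsilon^2s.$$

Thus $|F|\le\varepsilon^{-1/2}n^{-m}s^{1/2}$ and $|E|\le\varepsilon s/2$ outside a set of $x$ of measure $C\varepsilon$.

In the upper half-plane $\operatorname{Im}H>0$, so $g=i\varepsilon s/(H+i\varepsilon s)$ is bounded and analytic there and has positive real part. We have $\operatorname{Re}g\ge1/2$ wherever $|H|\le\varepsilon s$. Also $|g(2i)|\le5\varepsilon/2$, because $\operatorname{Im}H(2i)\ge2s/5$. Poisson's formula in the half-plane $\operatorname{Im}z>y$ now shows that $|H(x+iy)|>\varepsilon s$ for $x\in[0,1]$ outside a set of measure $C\varepsilon$. By (2.5), outside a set of measure $C\varepsilon$,

$$|R(x+iy)|\ge\tfrac12\varepsilon^{3/2}n^ms^{1/2}\ge\tfrac14\varepsilon^{3/2}n^{2m}r_n .$$

It remains to return to the real axis. Let $x_j$ be the real parts of the zeros of the real polynomial $R$. Pairing conjugate zeros and using $|(X+iy)^2+b^2|\le X^2+b^2+y^2$, we get

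$$|R(x+iy)|\le|R(x)|\prod_j\Big(1+\frac{y^2}{(x-x_j)^2}\Big)^{1/2}.$$

The logarithm of the product is nonnegative, and its integral over $\mathbb R$ is at most $\pi ny=\pi\varepsilon^{-2}$. So the product is at most $\exp(\pi\varepsilon^{-3})$ outside a set of measure $\varepsilon$. ∎

**Lemma 2.2** For every $l\ge0$ and $q\in\Pi_l$,

$$\Big|\int qP_n(f_n-f)\Big|\le C\|q\|_{C^m}(V_{n+l}-V_{n-l}),$$

where $C$ depends only on $m$.

**Proof** Let $u=f_n-f_{n+l}$. Since $qP_n\in\Pi_{n+l}$, $qP_{n-l}\in\Pi_n$ and $u\perp\Pi_n$, the integral equals

$$\int q(P_n-P_{n-l})u=B(f_n-f_{n-l},qu)+\int qf_{n+l}\,d\nu_n+\int qu\,d\nu_{n-l}.$$

By (2.4), $J(qu)\le C\|q\|_{C^m}^2J(u)$. Also $|u|\le f_n+f_{n+l}$. Each of the three terms is therefore bounded as required by (2.2). ∎

To pass from $P_n$ to $f_n$ we need two local estimates.

**Claim 2.1** Let $\rho,\psi\in C^\infty[0,1]$, $\eta=\rho^{2m+2}$ and $\mathcal E(u)=\int\eta(u^{(m)})^2$. For $u\in W_2^m$,

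$$B(u,\eta u)\ge\tfrac12\mathcal E(u)-C\|u\|_1^2,\qquad J(\eta u)+|B(u,\psi\eta u)|\le C\big(\mathcal E(u)+\|u\|_1^2\big).$$

**Proof** For small $\varepsilon$, partition $\{\rho\ne0\}$ into the maximal dyadic intervals $I$ with $|I|\le\varepsilon\min_I|\rho|$. On each of them $|I|\le\varepsilon|\rho|\le4|I|$. Applying (2.3) on these intervals and summing squares gives

$$\|\rho^{j+1}u^{(j)}\|_2\le C\varepsilon\,\mathcal E(u)^{1/2}+C_\varepsilon\|u\|_1\qquad(j<m).$$

Since $|\eta^{(m-j)}|\le C|\rho|^{m+1}|\rho|^{j+1}$, both assertions follow from Leibniz' rule and the Cauchy–Schwarz inequality. ∎

Let $\varphi$ be the density on $[0,1]$ proportional to $(t(1-t))^{2m+2}$. For an interval $I=[t_0,t_0+h]$, put $\varphi_I(t)=\varphi((t-t_0)/h)$ on $I$ and $\varphi_I=0$ elsewhere. Write $\langle u\rangle_I$ for the average of $u$ on $I$, and put $\operatorname{osc}_Iu=\min_{p\in\Pi_{m-1}}\langle|u-p|\rangle_I$.

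Given $\tau>0$ and a partition into intervals, call a cell *mixed* for $P_n$ if it meets both $\{|P_n|\ge\tau\}$ and its complement. There are at most $4n$ mixed cells.

**Claim 2.2** If $|P_n|\ge\tau>0$ throughout an interval $I$, then

$$\tau|I|^{2m}\langle\varphi_If_n\rangle_I\le C\langle f_n\rangle_I\operatorname{osc}_If_n,\tag{2.6}$$

where $C$ depends only on $m$. If $\tau_n/n^{2m}\to\infty$, then, uniformly in the prescribed moments,

$$\int_{\{|P_n|\ge\tau_n\}}\min(f_n,1)\,dt\to0.\tag{2.7}$$

**Proof** Rescale $I$ to $[0,1]$. This turns $f_n$ into a function $u$ and multiplies $P_n$ by $|I|^{2m}$. Put $\tau'=\tau|I|^{2m}$. Write $u=p+w$, where $p\in\Pi_{m-1}$ and $\|w\|_1=\operatorname{osc}_If_n$. Then $\|w\|_1\le\|u\|_1$ and $\|p\|_1\le2\|u\|_1$.

If $P_n\ge\tau$ on $I$, then (2.1) and integration by parts give $\tau'\le B(w,\varphi)\le C\|w\|_1$. If $P_n\le-\tau$ on $I$, then (2.1), Claim 2.1 and integration by parts give

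$$-\tau'\int\varphi u\ge B(u,\varphi u)=B(w,\varphi w)+B(w,\varphi p)\ge-C\|w\|_1\|u\|_1.$$

In either case (2.6) follows.

For (2.7), divide $[0,1]$ into $\lceil n/\varepsilon\rceil$ equal cells. The mixed cells and those with $\langle f_n\rangle_I>1/\varepsilon$ have total length at most $5\varepsilon$. On the other cells that meet $\{|P_n|\ge\tau_n\}$, (2.6) gives $\langle\varphi_If_n\rangle_I\le C_\varepsilon n^{2m}/\tau_n$. Since $\varphi>0$ on $(0,1)$, it follows that $\langle\min(f_n,1)\rangle_I\to0$ uniformly over these cells. Now let $\varepsilon\to0$. ∎

**Proof of Theorem 2.1** We first bound $r_n$ by the error. Let $I_0$ be an interval with $\int_{I_0}f>0$, and divide it into $M$ equal cells. By Lebesgue's differentiation theorem there is $\varepsilon\in(0,1)$ such that, for all large $M$, the cells with

$$\langle\varphi_If\rangle_I\ge2\varepsilon,\qquad\langle f\rangle_I\le1/\varepsilon\tag{2.8}$$

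have total length at least $4\varepsilon$. Take $M=\lceil8n/\varepsilon\rceil$ and put

$$\Delta_I=\langle|f_n-f|+|f_{n-1}-f|\rangle_I+\operatorname{osc}_If,\qquad\delta_n=\sum_I|I|\Delta_I .$$

Suppose $r_n>0$, and let $\tau=\frac12c_\varepsilon n^{2m}r_n$. Each of the following families has total length at most $\varepsilon$:

- the cells that are mixed for $P_n$ or $P_{n-1}$;
- the cells contained in the exceptional set of Lemma 2.1;
- the cells with $\Delta_I>\delta_n/\varepsilon$.

Hence some cell $I$ satisfies (2.8) and belongs to none of them. For $j=n$ or $j=n-1$ we have $|P_j|\ge\tau$ throughout $I$. If $\delta_n\le\varepsilon^2/\|\varphi\|_\infty$, then

$$\langle\varphi_If_j\rangle_I\ge\varepsilon,\qquad\langle f_j\rangle_I\le2/\varepsilon,\qquad\operatorname{osc}_If_j\le\delta_n/\varepsilon,$$

and (2.6) yields $r_n\le C\delta_n$. The sum $\sum|I|\operatorname{osc}_If$ always tends to zero, and it is $O(n^{-m})$ if $f\in W_2^m(I_0)$. This gives (i) and the necessity in (iv).

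Conversely, suppose that $r_n$ is bounded, and put $\bar r_n=\sup_{j\ge n/2}r_j$ and $e=f_n-f$. Choose a smooth $\rho$ that equals 1 on $K$ and has compact support in $\Omega$, and let $\eta=\rho^{2m+2}$. Expand $\eta$ in the Chebyshev polynomials of $[0,1]$. The $C^m$ norm of the $l$-th term decreases faster than any power of $l$. Apply Lemma 2.2 to each term. Since $V_j=O(j^{2m+1})$, the terms with $l>n/2$ contribute $O(1)$. For the others, $V_{n+l}-V_{n-l}\le Cl\,n^{2m}\bar r_n^2$. Therefore

$$\int\eta P_ne\le C(n^{2m}\bar r_n^2+1).$$

The function $\eta f$ is in $W_2^m$, and $(\eta f)^{(m)}$ is $\rho^{m+1}$ times a function in $L_2$. So $|B(f_n,\eta f)|\le C\mathcal E(f_n)^{1/2}$. From (2.1) and Claim 2.1 we obtain

$$\begin{aligned}&\int\eta P_ne=B(f_n,\eta f_n)-B(f_n,\eta f)+\int\eta f\,d\nu_n\ge\tfrac14\mathcal E(f_n)-C,\\&J(\eta e)\le C(\mathcal E(f_n)+1).\end{aligned}\tag{2.9}$$

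Thus $J(\eta e)\le C(n^{2m}\bar r_n^2+1)$.

Let $\eta_*$ be the Chebyshev series of $\eta$ truncated at degree $\lfloor n/2\rfloor$. For $q\in\Pi_{\lfloor n/2\rfloor}$ we have $\|q\|_\infty\le(n+1)\|q\|_2$. Since $e\perp\Pi_n$ and $\|e\|_1\le2$,

$$\Big|\int\eta eq\Big|=\Big|\int(\eta-\eta_*)eq\Big|\le Cn^{-m}\|q\|_2.$$

The projection of $\eta e$ on $\Pi_{\lfloor n/2\rfloor}$ therefore has norm $O(n^{-m})$. By Jackson's theorem,

$$\|f_n-f\|_{L_2(K)}\le\|\eta e\|_2\le C(\bar r_n+n^{-m}).$$

This gives (ii) and the sufficiency in (iv). Part (iii) follows from (i), (ii) and

$$\|f_n-f\|_1=2\int(f-f_n)_+\le2\|f_n-f\|_{L_1(K)}+2\int_{K^c}f.\tag{2.10}$$

∎

### 2.2 Densities with edges

**Theorem 2.2** Let $0<a<b<1$ and $-1<\alpha\le\beta$. Let $f$ be a density that vanishes outside $(a,b)$ and equals $(t-a)^\alpha(b-t)^\beta g(t)$ on $(a,b)$, where $g\in C^\infty[a,b]$ is strictly positive.

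(i) If $\alpha>(2m-3)/4$, then $\|f_n-f\|_1\to0$.

(ii) If $\alpha=(2m-3)/4$, then $f_n$ is bounded in $L_2(K)$ for every compact $K\subset(a,b)$, but it does not converge to $f$ in $L_1$ on any subinterval of $(a,b)$.

(iii) If $\alpha<(2m-3)/4$, then $f_n\to0$ in measure and $\|f_n-f\|_1\to2$.

The case $\beta<\alpha$ follows by reflection. The proof compares $V_n$ with $n^{2m+1}$. To obtain conclusions for the whole sequence, we use a variation of the independent variable, as in Pohozaev (1965).

After an affine change of variable, $[a,b]$ becomes $[-1,1]$ and $[0,1]$ becomes $X=[x_-,x_+]$, with $x_-<-1$ and $x_+>1$. The preceding results hold on $X$ with different constants.

**Lemma 2.3** If $\alpha<m-\frac12$, then for large $n$

$$cn^{4m-2-4\alpha}\le\int_{x_-}^0(f_n^{(m)})^2\le V_n\le Cn^{4m-2-4\alpha}.$$

Otherwise $V_n=O(\log n)$.

**Proof** For the upper bounds we construct a competitor. On the circle put $F(\theta)=f(\cos\theta)|\sin\theta|$, and let $d(\theta)$ be the distance to $\{0,\pi\}$. Then $F\asymp d^{2\beta+1}$ near $0$, $F\asymp d^{2\alpha+1}$ near $\pi$, and $|F^{(j)}|\le C_jFd^{-j}$.

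Fix a smooth even function $0\le\kappa\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. The kernel $K_n(\theta)=(2\pi)^{-1}\sum_l\kappa(l/n)e^{il\theta}$ satisfies, for all $j$ and $L$,

$$|K_n^{(j)}(\theta)|\le C_{j,L}\,n^{j+1}(1+n|\theta|)^{-L}\qquad(|\theta|\le\pi).$$

Put $s(\theta)=\kappa(nd(\theta)/\varepsilon)$. The operator $h\mapsto s\cdot(K_n*h)$ has norm at most $C\varepsilon$ on $L_1$. For small $\varepsilon$, the equation $h=s\cdot(F+K_n*h)$ therefore has an even solution with $\|h\|_1\le C$. Define

$$\tilde F=F+K_n*h-h=(1-s)(F+K_n*h).$$

The Fourier coefficients of $\tilde F$ and $F$ agree up to order $n$, and $\tilde F=0$ where $d\le\varepsilon/n$.

Let $M_0$ be the $L_1$ norm of the part of $h$ near $0$. The equation for $h$ gives

$$M_0\le C(\varepsilon/n)^{2\beta+2}+C\varepsilon M_0+O(n^{-L})$$

for every $L$. Thus $M_0\le C(\varepsilon/n)^{2\beta+2}$ for large $n$, with $C$ independent of $\varepsilon$. For $\varepsilon/n\le|\theta|\le\pi/2$, $j\le m$ and large $L$, it follows that

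$$\frac{|(K_n*h)^{(j)}|}{Fd^{-j}}\le C\varepsilon^{2\beta+2}\frac{(n|\theta|)^{j-2\beta-1}}{(1+n|\theta|)^L}+o(1)\le C(\varepsilon+\varepsilon^{2\beta+2})+o(1).$$

The same holds on the other half of the circle with $\alpha$ in place of $\beta$. For a small fixed $\varepsilon$ and large $n$ we conclude that $\tilde F\ge0$ and $|\tilde F^{(j)}|\le CFd^{-j}$.

Define $u(\cos\theta)=\tilde F(\theta)/|\sin\theta|$, and let $u=0$ outside $(-1,1)$. This is a smooth density with the first $n$ moments of $f$. It vanishes where $1-x^2<cn^{-2}$ and satisfies $|u^{(m)}|\le Cf\,(1-x^2)^{-m}$. Hence

$$V_n\le J(u)\le C\int_{cn^{-2}}^1y^{2\alpha-2m}dy,$$

which gives both upper bounds.

For the lower bound, let $y_1<y_2<\cdots$ and $\lambda_1,\lambda_2,\dots$ be the nodes and weights of the $\lfloor n/2\rfloor$-point Gauss rule for $f$. Uniformly in $i$ we have $1+y_i\asymp i^2/n^2$ (Nevai (1979), Theorem 9.22). The Chebyshev–Markov–Stieltjes inequalities (Szegő (1975), Section 3.41) state that

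$$\int_{x\le y_i}u\le\lambda_1+\dots+\lambda_i\le\int_{x\le y_{i+1}}u$$

for every density $u$ with the first $n$ moments of $f$. Applying them to both $f$ and $f_n$ gives

$$\int_{x\le-1}f_n\le\int_{-1}^{y_2}f\le Cn^{-2\alpha-2},\qquad\int_{x\le y_{i+1}}f_n\ge\int_{-1}^{y_i}f\ge c(i/n)^{2\alpha+2}.$$

Let $I$ be the interval with center $-1$ and right endpoint $y_{i+1}$, and let $I'$ be its left half. For a large fixed $i$, (2.3) with $j=0$ yields $|I|^{m+1/2}\|f_n^{(m)}\|_{L_2(I)}\ge cn^{-2\alpha-2}$. The lower bound follows because $|I|\asymp n^{-2}$. ∎

Let $T_l$ and $U_l$ be the Chebyshev polynomials of the first and second kinds. For a polynomial $q=\sum q_lT_l$, put

$$\xi_q(x)=(1-x^2)\sum_{l\ge1}q_lU_{l-1}(x)=\frac{1-x^2}{\pi}\int_{-1}^1\frac{q(x)-q(t)}{x-t}\frac{dt}{\sqrt{1-t^2}}.$$

Call $q$ *admissible* if $\xi_q(x_-)=\xi_q(x_+)=0$. These two conditions say that $q(x_-)$ and $q(x_+)$ equal certain positive weighted averages of $q$ over $[-1,1]$.

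There is a positive continuous $\omega$ on $X$ for which $(1-x^2)^{2m+2}\omega$ satisfies both conditions: take $\omega=1$ on $[-1,1]$ and choose $\omega(x_\pm)$ accordingly. The polynomials lying in a closed subspace of $C(X)$ of finite codimension are dense in that subspace. So we may take $\omega$ to be a polynomial that is positive on $X$. Fix the admissible polynomial

$$\eta=(1-x^2)^{2m+2}\omega,$$

which has the form required in Claim 2.1. Write $P=P_n$, $e=f_n-f$, and

$$D(\psi)=\int\psi Pe,\qquad\mathcal E=\int\eta(f_n^{(m)})^2,\qquad\Lambda=1+\mathcal E+\int\eta f|P|.$$

Fix an integer $M$ such that $(1-x^2)^{(M-1)/2}\le C\eta f$ on $(-1,1)$, and define the polynomial

$$G(w)=(1-w^2)^Mw^nP\Big(\frac{w+w^{-1}}2\Big).$$

By Cauchy's formula and the choice of $M$,

$$G_*:=\max_{|w|=1/2}|G(w)|\le C\int_{|w|=1}|G|\,|dw|\le C\Lambda.\tag{2.11}$$

**Lemma 2.4** For each fixed polynomial $q$ we have $|D(q)|\le CG_*$. Suppose that $q$ is admissible, put $\xi=\xi_q$, and let $\chi$ be a smooth extension of $\xi f'/f$ from $(-1,1)$ to $X$. Then

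$$nD(q)=\int\big[(m-\tfrac12)\xi'-\chi\big](f_n^{(m)})^2+O(\Lambda+S_n),\tag{2.12}$$

where $S_n=O(V_n+1)$, and $S_n=o(V_n)$ if $V_n\to\infty$.

**Proof** Write $P=\sum p_kT_k$ and $e_k=\int T_ke$, so that $e_k=0$ for $k\le n$. For $j<n$, the $j$-th Taylor coefficient of $G(w)(1-w^2)^{-M}$ is $p_{n-j}/2$. Hence $|p_{n-j}|\le C_jG_*$.

With $k=\lfloor n/2\rfloor$ we have $T_{n+j}=2T_kT_{n+j-k}-T_{n+j-2k}$. The three-term recurrence then gives

$$|T_{n+j}|\le C_j(1+T_k^2+T_{k-1}^2)\quad\text{on }X.$$

The right side is in $\Pi_n$, so it has the same integral against $f_n$ as against $f$. Hence $|e_{n+j}|\le C_j$.

From $2T_lT_k=T_{|k-l|}+T_{k+l}$ and $2(1-x^2)U_{l-1}T_k'=k(T_{|k-l|}-T_{k+l})$ we now get, for large $n$,

$$D(q)=\frac12\sum_lq_l\sum_{0\le j<l}p_{n-j}e_{n-j+l}=O(G_*),$$

$$nD(q)+\int\xi_qP'e=\frac12\sum_lq_l\sum_{0\le j<l}j\,p_{n-j}e_{n-j+l}=O(G_*).\tag{2.13}$$

By Hermite interpolation at $\pm1$, any smooth $\psi$ is a polynomial plus $\eta\psi_1$ with $\psi_1$ smooth. By (2.1) and Claim 2.1,

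$$D(\eta\psi_1)=B(f_n,\psi_1\eta f_n)-\int\psi_1\eta fP=O(\Lambda).$$

Thus $D(\psi)=O(\Lambda)$ for each fixed smooth $\psi$.

Let $q$ be admissible. Then $\xi$ vanishes at $x_\pm$ and at $\pm1$. So $\xi f'/f$ is smooth on $[-1,1]$, and integration by parts produces no boundary terms:

$$-\int\xi P'e=\int P(\xi f_n)'-\int P(\xi f)'=\int P\xi f_n'-B(f_n,\chi f_n)+D(\xi'+\chi).\tag{2.14}$$

Put $S_n=V_n^{1/2}\sum_{j<m}\|f_n^{(j)}\|_2$. By (2.3) on short intervals, the sum is at most $\varepsilon V_n^{1/2}+C_\varepsilon$ for every $\varepsilon>0$. So $S_n$ has the stated properties.

For small $|s|$, the map $x\mapsto x+s\xi(x)$ is a diffeomorphism of $X$. The function $u_s(x)=f_n(x+s\xi(x))$ is nonnegative and lies in $W_2^m$, so $\frac12J(u_s)-\int Pu_s$ is minimal at $s=0$. Substitute $y=x+s\xi(x)$ in $J(u_s)$, so that only smooth coefficients depend on $s$, and differentiate. This gives

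$$\int P\xi f_n'=(m-\tfrac12)\int\xi'(f_n^{(m)})^2+O(S_n).$$

Also $B(f_n,\chi f_n)=\int\chi(f_n^{(m)})^2+O(S_n)$. Inserting these in (2.14), and using (2.13) and (2.11), we obtain (2.12). ∎

**Lemma 2.5** For large $n$, $\Lambda\le C(V_n/n+n^{2m})$ and $\mathcal E\le C(V_n/n+n^{2m-1})$.

**Proof** The function $W=\eta f$ is comparable to a Jacobi weight and satisfies $W\le C(1-x^2)^{2m}$. For such a weight, Bernstein's inequality

$$\int_{-1}^1\sqrt{1-x^2}\,|P'|W\le Cn\int_{-1}^1|P|W$$

holds on $\Pi_n$ (Mastroianni and Totik (2000)).

Partition $(-1,1)$ into intervals $I$ with $|I|\asymp\varepsilon(1-x^2)/n$ for $x\in I$. By (2.1),

$$|I|\min_IP\le\int\varphi_IP\le B(f_n,\varphi_I)\le C|I|^{-2m}\int_If_n.$$

Hence $\int_IP_+\le C|I|^{-2m}\int_If_n+|I|\int_I|P'|$. The weight $W$ is comparable to a constant on each $I$. Multiplying by that constant, summing, and taking $\varepsilon$ small, we get

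$$\int WP_+\le Cn^{2m}+\tfrac14\int W|P|.$$

Together with Claim 2.1 this yields

$$D(\eta)=B(f_n,\eta f_n)+\int W|P|-2\int WP_+\ge\tfrac12\Lambda-Cn^{2m}.$$

On the other hand, (2.12) gives $D(\eta)\le C(V_n+\Lambda)/n$. The bound for $\Lambda$ follows.

Finally, $\eta f\in W_2^m$ and $|(\eta f)^{(m)}|\le C|1-x^2|^{m+1}$, so (2.9) holds for the present $\eta$. Thus $\mathcal E\le4D(\eta)+C$, which gives the second bound. ∎

**Proof of Theorem 2.2** The function $\eta e$ is orthogonal to $\Pi_{n-\deg\eta}$. By (2.4), (2.9) and Lemma 2.5,

$$\|\eta(f_n-f)\|_2^2\le C\big(V_nn^{-2m-1}+n^{-1}\big).$$

In case (i), Lemma 2.3 shows that the right side tends to zero, and (2.10) completes the argument. In case (ii), $V_n\asymp n^{2m+1}$. The right side is then bounded, while $r_n\not\to0$, so Theorem 2.1(i) applies.

In case (iii), $V_n/n^{2m+1}\to\infty$. By Lemma 2.5, $\Lambda=O(V_n/n)$ and $\mathcal E=o(V_n)$. Thus the probability measures $(f_n^{(m)})^2dx/V_n$ concentrate at $\pm1$. Since the $U_l$ form a basis of the polynomials, there is an admissible $q$ with

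$$\xi_q=(1+x)(1-x)^2(x-x_-)(x_+-x).$$

For this $q$, the bracket in (2.12) vanishes at $1$ and equals $(m-\frac12-\alpha)\xi_q'(-1)>0$ at $-1$. By Lemma 2.3, at least a fixed fraction of $V_n$ lies in $x<0$. Therefore $nD(q)\ge cV_n$, and so $G_*\ge cV_n/n$.

The polynomial $\tilde G=nG/V_n$ has bounded $L_1$ norm on the unit circle by (2.11), and $|\tilde G(w_0)|\ge c$ at some point with $|w_0|=1/2$. Since $\log|\tilde G|$ is subharmonic, Poisson's inequality at $w_0$ bounds the integral of $\log^+(1/|\tilde G|)$ over the circle. As $|G(e^{i\theta})|\le2^M|P(\cos\theta)|$, we obtain

$$\int_0^\pi\log^+\frac{V_n}{n|P(\cos\theta)|}\,d\theta\le C.$$

Let $\tau_n$ be the geometric mean of $n^{2m}$ and $V_n/n$. Then the measure of $\{x\in[-1,1]:|P(x)|<\tau_n\}$ tends to zero, and $\tau_n/n^{2m}\to\infty$. By (2.7), $f_n\to0$ in measure on $[-1,1]$. The mass of $f_n$ outside $[-1,1]$ tends to zero by weak convergence. Finally, $\|f_n-f\|_1=2-2\int\min(f_n,f)\to2$. ∎

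### 2.3 Smoothness and sample moments

We return to the interval $[0,1]$. The next two results show that a small isolated mass can spoil the estimate far away from itself.

**Theorem 2.3** For each $m\ge1$ there is a density $f$ with compact support in $(0,1)$, which is $C^\infty$ except at one point and belongs to $W_2^s$ for every $s<m$, such that $f_n$ does not converge to $f$ in $L_1(I)$ for any interval $I$ with $\int_If>0$.

Now let $X_1,X_2,\dots$ be independent with density $f$, and let $n=n(N)$ be deterministic with $m\le n<N$. Denote by $\hat f_N$ the optimal density for the first $n$ sample moments of $X_1,\dots,X_N$. It exists almost surely.

**Theorem 2.4** We have $\|\hat f_N-f\|_1\to0$ in probability for every density $f\in C^\infty[0,1]$ if and only if

$$n\to\infty\qquad\text{and}\qquad n/\log N\to0.$$

Under these conditions, $\hat f_N\to f$ in $W_2^m$ almost surely for every density $f\in W_2^m$. If $n/\log N\not\to0$, then for each $\varepsilon>0$ there is a $C^\infty$ density such that $\Pr(\|\hat f_N-f\|_1>2-\varepsilon)\ge1/8$ for infinitely many $N$.

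Both theorems use the following lower bound.

**Lemma 2.6** There are constants $A\ge2$ and $c>0$, depending only on $m$, with the following property. Let $u\in W_2^m$ and the polynomial $Q$ be nonnegative on $[0,1]$, and put $\lambda=\int Qu$. Suppose that $\int Q(t)(t-x)^2u(t)\,dt\le\lambda w^2$ for some $w>0$, and that $\frac12\le Q\le2$ on $I=[x-Aw,x+2Aw]\subset[0,1]$. Then $J(u)\ge c\lambda^2w^{-2m-1}$.

**Proof** Let $I'=[x+Aw,x+2Aw]$. Chebyshev's inequality gives $\int_Iu\ge\lambda/4$ and $\int_{I'}u\le2\lambda/A^2$. For large $A$, the assertion follows from (2.3) with $j=0$. ∎

Fix a smooth density $b$ supported in $[-1,1]$. For $j\ge1$ put $x_j=\frac14+2^{-j}$ and $b_j(t)=w_j^{-1}b((t-x_j)/w_j)$. The widths $w_j\le2^{-j-3}$ will be chosen in each proof.

**Proof of Theorem 2.3** Let $\lambda_j=w_j^{m+1/2-1/j}$, $Z=\sum\lambda_j<1$, and $f=Z^{-1}\sum\lambda_jb_j$. For $0\le s<m$, the $W_2^s$ norm of $\lambda_jb_j$ is at most $C_sw_j^{m-s-1/j}$, which is summable. So $f$ has the stated smoothness.

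Take $Q=(1-(t-x_j)^2)^l$ with $l=\lceil4^{j+2}(m+3)\log(1/w_j)\rceil$, and let $n=2l+2$. The other bumps are at distance at least $2^{-j-2}$ from $x_j$, so $Q\le w_j^{m+3}$ on them. If $w_j$ is small, then $Q\ge1/2$ within distance $4Aw_j$ of $x_j$. Since $f_n$ has the moments of $f$,

$$Z\int Qf_n\ge\lambda_j/2,\qquad Z\int Q(t)(t-x_j)^2f_n\le2\lambda_jw_j^2.$$

Lemma 2.6, applied to $Zf_n$ with $w=2w_j$, gives $V_n\ge cw_j^{-2/j}$, where $c$ depends only on $m$. Since $n$ grows only logarithmically in $1/w_j$, we can choose $w_j$ so small that $V_n\ge n^j$. Then $V_n$ is not $O(n^{2m+1})$, so $r_n$ is unbounded and Theorem 2.1(i) applies. ∎

**Proof of Theorem 2.4** Suppose first that both conditions hold and that $f\in W_2^m$. Choose an interval $I$ on which $f\ge c>0$. By Hoeffding's inequality and the Borel–Cantelli lemma, the sample moments almost surely satisfy $\max_{j\le n}|\hat c_j-c_j|\le N^{-1/3}$ for large $N$.

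Let $q\in\Pi_n$ solve $\int t^j\varphi_Iq=\hat c_j-c_j$ for $0\le j\le n$, and let $|q|$ be the sum of the absolute values of its coefficients. Expansion in the Legendre polynomials of the middle half of $I$ gives the first inequality in

$$|q|^2\le C^n\int\varphi_Iq^2\le C^n|q|N^{-1/3}.$$

Hence $\|\varphi_Iq\|_{C^m}\to0$. For large $N$, the function $f+\varphi_Iq$ is a density with the sample moments, so $\limsup J(\hat f_N)\le J(f)$. Each moment of $\hat f_N$ tends to that of $f$. Therefore $\hat f_N\to f$ weakly in $W_2^m$, and the bound on $J$ makes the convergence strong.

Suppose next that $n$ is constant along a subsequence. The minimal value is continuous at interior moment vectors, so compactness and uniqueness give $\hat f_N\to f_n$ almost surely along that subsequence. Two different smooth densities with the same first $n$ moments cannot then both be estimated consistently.

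Finally, suppose that $n\ge\kappa\log N$ for some $\kappa>0$ and infinitely many $N$. Let $w_j=\delta^{4^{j-1}}$, where $\delta\le1/16$ will depend only on $m$, $\kappa$ and $\varepsilon$. From those $N$, choose $N_2,N_3,\dots$ with $N_{j+1}\ge2N_j$, increasing so fast that

$$f=\lambda_1b_1+\sum_{j\ge2}N_j^{-1}b_j$$

is a $C^\infty$ density with $\lambda_1\ge1-\varepsilon/8$. Let $N=N_j$ with $j$ large. With probability at least $(1-2/N)^N\ge1/8$, exactly one observation $x$ falls in the $j$-th bump and none falls in a later one. We work on this event.

Let $k_i$ be the largest even integer not exceeding $3\cdot4^{-i}(n-2)$, and put

$$Q(t)=\prod_{i<j}\Big(\frac{t-x_i}{x-x_i}\Big)^{k_i}\in\Pi_{n-2}.$$

Then $Q\ge0$ and $Q(x)=1$. We have $|x-x_i|\ge2^{-i-2}$ and $\sum_i(i+2)k_i\le10n/3$. So on the $i$-th bump, for $i<j$,

$$Q\le2^{10n/3}w_i^{k_i}\le C_{j,\delta}\,11^n\delta^{3n/4}\le12^n\delta^{3n/4},$$

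where the last inequality is ensured by choosing $N_j$ large enough.

Put $w=(12e^{1/\kappa}\delta^{3/4})^{n/2}$, and take $\delta$ so small that $w\le2^{-n}$. Since $\hat f_N$ has the sample moments and $N\le e^{n/\kappa}$,

$$\lambda=\int Q\hat f_N\ge1/N,\qquad\int Q(t)(t-x)^2\hat f_N\le12^n\delta^{3n/4}\le\lambda w^2.$$

Within distance $2Aw$ of $x$ we have $|\log Q|\le Cnw$, which tends to zero. Lemma 2.6 gives

$$J(\hat f_N)\ge cN^{-2}w^{-3}\ge(c_\kappa\delta^{-9/8})^n,$$

with $c_\kappa$ independent of $\delta$.

Let $P$ be the polynomial in (2.1) for $\hat f_N$, and let $S=\{t\in[0,1]:|P(t)|<2^n\}$. Remez's inequality states that $\|P\|_\infty\le(4/|S|)^n\sup_S|P|$ (cf. Borwein and Erdélyi (1995)). Since $J(\hat f_N)=\int P\hat f_N\le\|P\|_\infty$, we get $|S|\le8\delta^{9/8}/c_\kappa$. Hence, for small $\delta$,

$$\int_Sf\le\|b\|_\infty|S|/\delta+\varepsilon/8\le\varepsilon/4.$$

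By (2.7) and the boundedness of $f$, the integral of $\min(\hat f_N,f)$ over the complement of $S$ tends to zero, uniformly in the sample. Therefore $\|\hat f_N-f\|_1\ge2-\varepsilon/2-o(1)$ on our event. ∎

**Example** Take $m=2$, the case implemented in Hong (1994), and let $f$ be uniform on $[1/4,3/4]$. Then $\alpha=\beta=0<1/4$, so $V_n\asymp n^6$ and $\|f_n-f\|_1\to2$. Almost all the mass of $f_n$ lies on a set whose length tends to zero. For the same density and $m=1$, we have $\|f_n-f\|_1\to0$. The Epanechnikov density on $[1/4,3/4]$ has $\alpha=\beta=1$. It is recovered for $m\le3$, and the optimal densities collapse for every $m\ge4$.

These failures, and the one in Theorem 2.3, are caused by the nonnegativity constraint. Let $g_n$ be the minimizer without that constraint. It is a polynomial of degree at most $n+2m$ and depends linearly on $f$. If $f\in W_2^m$, then $J(g_n)\le J(f)$. If $f\in L_2$ is supported in a fixed compact subinterval of $(0,1)$, then $J(g_n)=(-1)^m\int g_n^{(2m)}f$, and Bernstein's inequality gives $J(g_n)^{1/2}\le Cn^m\|f\|_2$.

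Now let $f\in W_2^s$, $0<s<m$, have compact support in $(0,1)$. Splitting $f$ into a mollification at scale $1/n$ and a remainder gives $J(g_n)^{1/2}\le Cn^{m-s}$. By (2.4), $\|g_{2n}-g_n\|_2\le Cn^{-s}$. Summing along $n,2n,4n,\dots$ yields $\|g_n-f\|_2=O(n^{-s})$. Thus the unconstrained solutions converge for each of these densities, for every $m$.
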